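# An Embedding Criterion for Stochastic Gradient Descent in Continuous Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient descent agrees with a differential equation to every order in the stepsize. We determine to what order Stochastic Gradient Descent (SGD) agrees with a continuous-time stochastic process. The process may jump or have memory, provided that its expectations are smooth in time, uniformly in the stepsize. We prove that the optimal weak order is the order to which the logarithm of the SGD transition operator obeys a minimum principle, and that Markov jump processes achieve every smaller order. An explicit jump process has order three for all smooth gradient noise, degenerate or not, improving on the known order two. For SGD on $N$ samples, three is optimal at every batch size once the noise covariance has rank at least $\sqrt{2N}$. For generic overparameterized problems, no other choice of sampling weights does better. Every odd order from three on is optimal for some problem, and light-tailed noise admits models of all orders only if it is infinitely divisible.

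## 1 Introduction

We study the constant-stepsize recursion
$$x_{k+1}=x_k+\eta V(x_k;\xi_k),\qquad x_k\in\mathbb R^d, \tag{1}$$
where the $\xi_k$ are independent and identically distributed. SGD on $f(x)=\mathbb E F(x;\xi)$ is the case $V=-\nabla F$. Our general results do not use the gradient structure, and we refer to (1) as SGD throughout.

A common way to analyze (1) is to replace it by a process in continuous time. Without noise, this can be done as accurately as desired: for every $p$, backward error analysis gives a differential equation that tracks the iterates with error $O(\eta^p)$ (Hairer et al., 2006). Its correction terms describe the implicit regularization caused by the stepsize (Barrett and Dherin, 2021).

**Modified generators and the embedding problem.** With noise, the corresponding calculation produces an operator of each order (Debussche and Faou, 2012). Two obstacles separate this operator from a stochastic process.

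- **Higher derivatives.** From the third order on, the operator contains derivatives that no Itô equation produces. This is why the stochastic modified equations of Q. Li et al. (2017, 2019) stop at order two.
- **Positivity.** Jumps do produce higher derivatives, but their rates must be nonnegative.

The first obstacle concerns one class of models and has long been known (Shardlow, 2006). It leaves open whether the limit belongs to Brownian motion or to continuous time itself:

> *To what order can SGD be embedded in a continuous-time stochastic process?*

**Our contributions.** We answer this question for all processes whose expectations vary smoothly in time, uniformly in $\eta$.

- **A third-order model.** An explicit jump process approximates SGD with weak error $O(\eta^3)$, with no ellipticity assumption (Theorem 1). To our knowledge, the best published order for general noise is two.
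- **An embedding criterion.** We characterize the optimal order by one inequality on the first few iterates. Memory and hidden variables do not raise it (Theorem 2).
- **A cumulant test.** Apart from boundary cases, the optimal order is an odd integer determined by the cumulants of the noise. For Markov models, our upper and lower error bounds then match up to constants (Theorem 3).
- **The optimal order on finite datasets.** With $N$ samples and noise of rank $r$, the order is at most $2m-1$ whenever $N<\binom{r+m}{m}$, at every batch size (Theorem 4). For generic problems with $d>N$, it is exactly three for every choice of random sampling weights (Theorem 5).

### 1.1 Related Work

**Diffusion models of SGD.** Q. Li et al. (2017, 2019) and Feng et al. (2017) proved weak approximations of orders one and two. Second-order models have since been obtained for stochastic flows (Gess et al., 2024) and adaptive methods (Callisti et al., 2025).

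X. Li et al. (2024) sum the Hessian terms of the backward error expansion in both the drift and the covariance. Their diffusion has order two and is exact on a class of quadratics with Gaussian noise. They observe that third-order matching is overdetermined for diffusions, and mention Lévy noise as a direction for study. They also show that degenerate noise can prevent an exact Ornstein–Uhlenbeck interpolation. Theorem 1 contains the first term of their covariance correction, and Theorem 5 gives a nonlinear, quantitative form of their rank obstruction.

**Jump models.** Şimşekli et al. (2019) used stable noise to describe heavy-tailed gradients, and Z. Li et al. (2021) discussed Lévy-driven equations in connection with the linear scaling rule. Latz (2021) switched between sample gradient flows at random times. Dupuis et al. (2025) ran the algorithm itself on a Poisson clock. These works do not seek higher weak order.

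**Embedding and positivity.** Exact embedding of a Markov chain in continuous time is a classical problem (Kingman, 1962). The minimum principle for generators (Courrège, 1965), the resulting constraints on their coefficients (Pawula, 1967), and the relation between cumulants and Lévy measures (Sato, 1999) are also classical. Matching moments by finitely many jumps is used to simulate Lévy-driven equations (Kohatsu-Higa et al., 2014). We apply these ideas to the modified generators of Debussche and Faou (2012), whose method Feng et al. (2019) adapted to SGD.

### 1.2 Paper Structure

Section 2 defines the models and the modified generators. Section 3 presents the third-order model, Section 4 characterizes the optimal order, and Section 5 computes it for finite datasets. Section 6 concludes. All proofs are in the appendices.

## 2 Preliminaries

### 2.1 Notations

We write $\|u\|_{C^j}=\sum_{|\alpha|\le j}\sup|\partial^\alpha u|$. Test functions belong to the space $C_b^\infty$ on which all these norms are finite. We fix a horizon $T>0$ and make the following assumption throughout.

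**Assumption 1.** $\mathbb E\|V(\cdot;\xi)\|_{C^j}^q<\infty$ for all positive integers $j$ and $q$.

The mean field, its Jacobian, the noise and the noise covariance are
$$v=\mathbb EV,\qquad J=Dv,\qquad \zeta=V-v,\qquad \Sigma=\mathbb E\zeta\zeta^\top .$$
We denote the flow of $v$ by $\Phi_t$ and set $\Phi_t^*u=u\circ\Phi_t$. The joint cumulants of $V(x;\xi)$ are $\kappa_\alpha(x)$. The transition operator is $Su(x)=\mathbb Eu(x+\eta V(x;\xi))$.

For a linear operator $E$ depending on $\eta$, we write $E=\mathcal O(\eta^p)$ if for every $j$ there are $C,K,\eta_0$ such that
$$\|Eu\|_{C^j}\le C\eta^p\|u\|_{C^K}\qquad\text{for all }u\text{ and all }\eta\le\eta_0 .$$
If this is asserted only for $j=0$, we write $E=\mathcal O_0(\eta^p)$. These bounds are uniform over any time arguments in $[0,T]$.

### 2.2 Continuous-Time Models

A *model* assigns to each small $\eta$ and each $x$ an $\mathbb R^d$-valued process $(X_t)_{t\le T}$ with $X_0=x$. We write $P_tu(x)=\mathbb Eu(X_t)$. The model is *Markov* if $P_{t+s}=P_tP_s$. A *jump model* is a Markov model that follows an ordinary differential equation between jumps, with a bounded jump rate for each $\eta$.

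**Definition 1 (Weak order).** Let
$$\mathrm{Err}_K(\eta)=\sup_{\|u\|_{C^K}\le1}\ \max_{k\eta\le T}\ \|P_{k\eta}u-S^ku\|_\infty .$$
A model has order $p>0$ if $\mathrm{Err}_K(\eta)=O(\eta^p)$ for some $K$.

The process $X_t=x_{\lfloor t/\eta\rfloor}$ has zero error but merely restates the algorithm. We exclude it by requiring that expectations do not resolve individual steps.

**Definition 2 (Slow model).** A model is *slow* if, for every $j\ge1$, the map $t\mapsto P_tu(x)$ is $C^j$ on $[0,T]$ for all small $\eta$, and $\partial_t^jP_t=\mathcal O_0(1)$.

For a slow model, let $\mathcal L=\partial_tP_t|_{t=0}$. Since $X_0=x$, this operator satisfies the minimum principle
$$u\ge0\ \text{ and }\ u(x)=0\quad\Longrightarrow\quad \mathcal Lu(x)\ge0. \tag{2}$$

An Itô or jump equation is slow if its generator preserves $C_b^\infty$ and is $\mathcal O(1)$, because Dynkin's formula then gives $\partial_t^jP_t=P_t\mathcal L^j$. This covers the usual stochastic modified equations. The first $d$ coordinates of such a process in a larger space also form a slow model, which is in general not Markov.

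### 2.3 Modified Generators

Taylor expansion gives the formal series $S=I+\sum_{j\ge1}\eta^jA_j$, where $A_ju=\frac1{j!}\mathbb E\nabla^ju[V,\dots,V]$. Define $L_i$ and $\mathcal A_n$ by
$$\log\Big(I+\sum_{j\ge1}\eta^jA_j\Big)=\sum_{i\ge0}\eta^{i+1}L_i,\qquad \mathcal A_n=\sum_{i=0}^{n-1}\eta^iL_i. \tag{3}$$

**Lemma 1.** The modified generator has the form
$$\mathcal A_n=\sum_{1\le|\alpha|\le n}\frac{\eta^{|\alpha|-1}}{\alpha!}\,c_\alpha(x,\eta)\,\partial^\alpha, \tag{4}$$
where $c_\alpha$ is a polynomial in $\eta$ with coefficients in $C_b^\infty$, and $c_\alpha(x,0)=\kappa_\alpha(x)$.

## 3 A Third-Order Jump Model

Write $D^2v:\Sigma=\sum_{i,j}\Sigma_{ij}\partial_i\partial_jv$, and define
$$b_\eta=v-\frac\eta2Jv+\eta^2\Big(\frac13J^2v+\frac1{12}D^2v[v,v]-\frac14D^2v:\Sigma\Big),$$
$$\zeta_\eta=\zeta-\frac\eta2\big(J\zeta+(D\zeta)v\big).$$

**Definition 3 (J-SME).** The *jump stochastic modified equation* follows $\dot X=b_\eta(X)$ between the rings of a Poisson clock of rate $1/\eta$. At each ring, it draws a fresh sample $\xi$ and moves from $X$ to $X+\eta\zeta_\eta(X;\xi)$.

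**Theorem 1.** J-SME is a slow model of order three.

**Remark 1 (Why three).** The cumulants of a compound Poisson sum are proportional to the moments of one jump. For a centered vector, moments and cumulants agree in degrees two and three but differ in degree four. The centering matters: putting the whole update on a Poisson clock replaces $\Sigma$ by $\Sigma+vv^\top$ and in general gives only order one.

**Remark 2 (Degenerate noise).** The correction acts on each jump, so we never take the square root of a corrected covariance. The rank of $\Sigma$ may therefore be deficient or vary with $x$, as it does under interpolation.

## 4 The Embedding Criterion

### 4.1 Characterization of the Optimal Order

The operator $\mathcal A_n$ usually violates (2). The size of the violation determines the optimal order.

**Definition 4 (Positivity exponent).** Condition $\mathrm M(p)$ holds if, for some integer $n\ge p$, there are $C,K$ such that, for all small $\eta$ and all $x$,
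$$u\ge0\ \text{ and }\ u(x)=0\quad\Longrightarrow\quad \mathcal A_nu(x)\ge-C\eta^p\|u\|_{C^K}.$$
We set $p^\star=\sup\{p:\mathrm M(p)\text{ holds}\}$.

The choice of $n\ge p$ does not matter, since $\mathcal A_{n+1}-\mathcal A_n=\mathcal O(\eta^n)$. By Lemma 2(b) in Appendix A, the inequality can equivalently be written using the first $n$ iterates from $x_0=x$:
$$\sum_{k=1}^n\frac{(-1)^{k-1}}k\binom nk\,\mathbb Eu(x_k)\ \ge\ -C\eta^{p+1}\|u\|_{C^K}.$$

**Theorem 2.** No slow model has order greater than $p^\star$. For every $0<p<p^\star$, there is a slow jump model of order $p$.

Thus $p^\star$ is the supremum of the attainable orders, with or without the Markov property. It does not depend on $T$, and Theorem 1 shows that $p^\star\ge3$.

### 4.2 A Cumulant Test

Let $\Pi_n$ be the span of the monomials $z^\alpha$ with $2\le|\alpha|\le n$, equipped with any norm. Let $\Pi_n^+$ be the cone of its members that are nonnegative on $\mathbb R^d$. For $q=\sum q_\alpha z^\alpha$, set
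$$\kappa_x[q]=\sum_\alpha q_\alpha\kappa_\alpha(x).$$

**Theorem 3.** Let $m\ge1$.

1. Suppose that $\kappa_x[q]<0$ for some $x$ and some $q\in\Pi_{2m}^+$. Then $p^\star\le2m-1$. Moreover, every slow Markov model satisfies
$$\liminf_{\eta\to0}\ \eta^{-(2m-1)}\,\mathrm{Err}_K(\eta)>0\qquad\text{for every }K.$$
2. Suppose that, for some $c>0$, we have $\kappa_x[q]\ge c\|q\|$ for all $x$ and all $q\in\Pi_{2m}^+$. Then some slow jump model has order $2m+1$.

If the second condition holds in degree $2m$ and the first holds in degree $2m+2$, the best error of a slow Markov model is therefore $\Theta(\eta^{2m+1})$.

For example, take additive scalar noise of positive variance. If $\kappa_2\kappa_4<\kappa_3^2$, the optimal order is three. If $\kappa_2\kappa_4>\kappa_3^2$, it is at least five.

**Remark 3 (The obstruction persists in time).** The lower bound for Markov models still holds if the error is measured only at times $k\eta\in[T/2,T]$. We prove this in Appendix B.3.

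**Corollary 1.** If $p^\star=\infty$, then $V(x;\xi)$ is infinitely divisible at every $x$ where its norm has a finite exponential moment. Conversely, suppose that every $V(x;\xi)$ is infinitely divisible, and that all the Lévy measures dominate one measure with positive density on a nonempty open set. Then $p^\star=\infty$.

## 5 The Optimal Order on Finite Datasets

We now consider losses $f_1,\dots,f_N$ whose gradients belong to $C_b^\infty$.

### 5.1 Sampling with Replacement

Let $V$ be minus the average of $B$ sample gradients, drawn independently from a fixed distribution on $\{1,\dots,N\}$.

**Theorem 4.** Suppose that $\Sigma(x)$ has rank $r$ at some $x$, and that $N<\binom{r+m}{m}$. Then, for every batch size $B$, both conclusions of Theorem 3(1) hold. In particular,
$$N<\binom{r+2}{2}\quad\Longrightarrow\quad p^\star=3,$$
and in this case J-SME is optimal up to constants among slow Markov models.

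For $d=1$ and every $N\ge2$, some losses and sampling probabilities attain the bound $p^\star=2N-1$.

For $N=50{,}000$, a single point where the noise has rank at least $315$ forces $p^\star=3$. Larger batches make the noise closer to Gaussian, but they only rescale the cumulant test and cannot change its outcome.

### 5.2 Arbitrary Sampling in Overparameterized Problems

Corollary 1 suggests changing the sampling scheme, since independent Poisson multiplicities make the gradient noise infinitely divisible. When $d>N$, a second obstruction defeats this change. Consider
$$V(x;\omega)=-\sum_{i=1}^N\omega_i\nabla f_i(x),$$
where $\omega$ is any nonconstant random vector with finite moments, drawn afresh at each step. This includes batches without replacement, as well as Bernoulli, Poisson and Gaussian weights.

**Theorem 5.** Suppose that, at some $x$, the gradients $\nabla f_i(x)$ are linearly independent and
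$$\mathbb P\big(D\zeta(x;\omega')\,\zeta(x;\omega)\notin\operatorname{range}\Sigma(x)\big)>0, \tag{5}$$
where $\omega'$ is an independent copy of $\omega$. Then $p^\star=3$. If $d>N$, the hypotheses hold for Lebesgue-almost every value of $(\nabla f_i(x),\nabla^2f_i(x))_{i\le N}$.

Under (5), there is a direction in which one step creates no variance while two steps do. A smooth interpolation of these variances would become negative at an intermediate time.

## 6 Conclusion and Future Work

We have characterized the order to which SGD can be embedded in a slow continuous-time process. Jumps always give order three. On finite datasets whose noise has moderately high rank, no slow process has higher order.

Our results assume bounded derivatives and a finite horizon, and we have not tracked the dependence of the constants on dimension. In the boundary cases of the cumulant test, Theorem 2 identifies the supremum of the orders but does not show that it is attained. Extending the criterion to random reshuffling and to heavy-tailed noise is also open.

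## A Construction of the Third-Order Model

### A.1 Proof of Lemma 1

By (3), $L_{i-1}$ is a linear combination of products $A_{j_1}\cdots A_{j_l}$ with $j_1+\dots+j_l=i$. It therefore has order at most $i$, has coefficients in $C_b^\infty$, and annihilates constants. This gives (4).

The top-order symbol of a product is the product of the top-order symbols. Hence the degree-$i$ symbol of $L_{i-1}$ is the coefficient of $\eta^i$ in
$$\log\sum_{j\ge0}\frac{\eta^j}{j!}\,\mathbb E(\theta\cdot V)^j.$$
By the definition of cumulants, this coefficient is $\sum_{|\alpha|=i}\kappa_\alpha\theta^\alpha/\alpha!$. ∎

### A.2 Proof of Theorem 1

Let $W=(Jv)\cdot\nabla$ and $G=\frac12\Sigma:\nabla^2$. Exponentiating (3) gives
$$L_0=v\cdot\nabla,\qquad L_1=A_2-\tfrac12L_0^2=G-\tfrac12W,\qquad L_2=A_3-\tfrac12(L_0L_1+L_1L_0)-\tfrac16L_0^3 .$$
Set $\Theta u=\mathbb E\nabla^3u[v,\zeta,\zeta]$ and $\Sigma'=J\Sigma+\Sigma J^\top+(v\cdot\nabla)\Sigma$. Expanding $V=v+\zeta$ and using the product rule, we obtain
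$$\begin{aligned}
A_3u&=\tfrac16\nabla^3u[v,v,v]+\tfrac12\Theta u+\tfrac16\mathbb E\nabla^3u[\zeta,\zeta,\zeta],\\
L_0^3u&=\nabla^3u[v,v,v]+3\nabla^2u[v,Jv]+(D^2v[v,v]+J^2v)\cdot\nabla u,\\
(L_0W+WL_0)u&=2\nabla^2u[v,Jv]+(D^2v[v,v]+2J^2v)\cdot\nabla u,\\
(L_0G+GL_0)u&=\Theta u+\tfrac12\Sigma':\nabla^2u+\tfrac12(D^2v:\Sigma)\cdot\nabla u .
\end{aligned}$$
Substitution yields
$$\mathcal A_3u=b_\eta\cdot\nabla u+\frac\eta2\Big(\Sigma-\frac\eta2\Sigma'\Big):\nabla^2u+\frac{\eta^2}6\mathbb E\nabla^3u[\zeta,\zeta,\zeta].$$

The generator of J-SME is
$$\mathcal Lu(x)=b_\eta\cdot\nabla u(x)+\eta^{-1}\,\mathbb E\big[u(x+\eta\zeta_\eta)-u(x)\big].$$
We have $\mathbb E\zeta_\eta=0$ and, in every $C^j$ norm,
$$\mathbb E\zeta_\eta\zeta_\eta^\top=\Sigma-\tfrac\eta2\Sigma'+O(\eta^2),\qquad \mathbb E\zeta_\eta^{\otimes3}=\mathbb E\zeta^{\otimes3}+O(\eta).$$
Taylor's formula and Assumption 1 now give $\mathcal L=\mathcal A_3+\mathcal O(\eta^3)$. In particular, $\mathcal L=\mathcal O(1)$, so the model is slow. Lemma 3 gives order three. ∎

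### A.3 Helper Lemmas

Define weights $w_{n,k}$ by
$$\sum_{i=1}^n\frac{(-1)^{i-1}}i(z-1)^i=\sum_{k=0}^nw_{n,k}z^k.$$
For $k\ge1$, they are $w_{n,k}=(-1)^{k-1}\binom nk/k$. Differentiating Newton's interpolation formula shows that
$$\sum_{k=0}^nw_{n,k}\,g(k)=g'(0)\quad\text{for every polynomial }g\text{ of degree at most }n. \tag{6}$$

**Lemma 2.** Uniformly for $k\eta\le T$, the following hold.

(a) $S^k=\mathcal O(1)$ and $S^k=\Phi_{k\eta}^*+\mathcal O(\eta)$.

(b) $S=\sum_{j=0}^n\frac{\eta^j}{j!}\mathcal A_n^j+\mathcal O(\eta^{n+1})$ and $\eta\mathcal A_n=\sum_{l=0}^nw_{n,l}S^l+\mathcal O(\eta^{n+1})$.

*Proof.* By the chain rule, $\partial^\alpha[u(x+\eta V)]$ equals $(\partial^\alpha u)(x+\eta V)$ plus terms bounded by $C\eta(1+\|V\|_{C^j})^j\|u\|_{C^j}$, for $|\alpha|\le j$. Hence $\|Su\|_{C^j}\le(1+C\eta)\|u\|_{C^j}$, which gives $S^k=\mathcal O(1)$.

Differentiating the integral form of the Taylor remainder gives
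$$S=I+\sum_{j=1}^n\eta^jA_j+\mathcal O(\eta^{n+1}).$$
Both parts of (b) follow by comparing powers of $\eta$ with (3). The case $n=1$ also gives $S-\Phi_\eta^*=\mathcal O(\eta^2)$. The identity
$$S^k-\Phi_{k\eta}^*=\sum_{l<k}S^{k-1-l}(S-\Phi_\eta^*)\Phi_{l\eta}^*$$
completes (a). ∎

**Lemma 3.** Fix $n$. For $t=l\eta+s$ with $0\le s<\eta$, let $U_t=\sum_{j=0}^n\frac{s^j}{j!}\mathcal A_n^jS^l$. Then $U_t=\Phi_t^*+\mathcal O(\eta)$, and every slow Markov model satisfies
$$P_{k\eta}-S^k=\int_0^{k\eta}P_{k\eta-t}\,(\mathcal L-\mathcal A_n)\,U_t\,dt+\mathcal O_0(\eta^n). \tag{7}$$
In particular, if $\mathcal L-\mathcal A_n=\mathcal O_0(\eta^p)$ with $p\le n$, the model has order $p$.

*Proof.* The first claim follows from Lemma 2(a). Slowness gives $(P_hu-u)/h\to\mathcal Lu$ uniformly, so the Markov property gives $\partial_tP_t=P_t\mathcal L$.

Between grid times,
$$\partial_tU_t-\mathcal A_nU_t=-\frac{s^n}{n!}\mathcal A_n^{n+1}S^l=\mathcal O(\eta^n).$$
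Since $P_t$ contracts the supremum norm, it follows that
$$\partial_t(P_{k\eta-t}U_t)=-P_{k\eta-t}(\mathcal L-\mathcal A_n)U_t+\mathcal O_0(\eta^n).$$
At each grid time, $U_t$ jumps by $\mathcal O(\eta^{n+1})$, by Lemma 2(b). Integrating and adding the at most $T/\eta$ jumps proves (7). ∎

## B Proofs for the Embedding Criterion

Throughout, $\chi\ge0$ is a smooth function that is supported in the closed unit ball $\mathbb B$ and equals one near the origin. We identify a vector $a=(a_\alpha)$ with the functional $a[q]=\sum a_\alpha q_\alpha$, and a measure with its vector of moments. We write $b\cdot\nabla$ for the first-order part of $\mathcal A_n$, and set
$$\delta u(x,y)=u(x+y)-u(x)-y\cdot\nabla u(x).$$

### B.1 Proof of Theorem 2

**Necessity.** Let a slow model have order $p$, and take $\max(0,p-1)<p'<p$. Apply Lemma 4 with
$$n\ge p,\qquad h=\eta\lceil\eta^{p-p'-1}\rceil,\qquad M\ge p'/(p-p').$$
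This gives $\mathcal L-\mathcal A_n=\mathcal O_0(\eta^{p'})$. By (2), $\mathrm M(p')$ holds. Letting $p'\uparrow p$ shows that $p\le p^\star$.

**Sufficiency.** Let $0<p<p_1$, and suppose that $\mathrm M(p_1)$ holds with parameters $n\ge2$ and $K$. Choose $\varepsilon\in(0,\frac12]$ with $p_1-\varepsilon K>p$, and set
$$\rho=\eta^\varepsilon,\qquad\gamma=\eta^p .$$
Our jumps will have length at most $\rho$. Define
$$a_\alpha(x)=\eta^{|\alpha|-1}\rho^{-|\alpha|}c_\alpha(x,\eta)\qquad(2\le|\alpha|\le n),$$
and $a_\alpha=0$ for $|\alpha|>n$. Since $\varepsilon\le\frac12$, the map $a(\cdot)$ is bounded in every $C^j$, uniformly in $\eta$. Let $\lambda$ be Lebesgue measure on $\mathbb B$.

*Step 1: a jump measure at each point.* Fix $D\ge n$, and let $q\in\Pi_D$ be nonnegative on $\mathbb B$. Apply $\mathrm M(p_1)$ to $u(y)=(\chi q)((y-x)/\rho)$. By (4) and the equivalence of norms on $\Pi_D$,
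$$a(x)[q]=\mathcal A_nu(x)\ge-C_D\,\eta^{p_1}\rho^{-K}\lambda[q]\ge-\tfrac\gamma2\lambda[q]$$
once $\eta$ is small, depending on $D$. By Lemma 5, the functional $a(x)+\gamma\lambda$ on $\Pi_D$ is represented by a finitely supported nonnegative measure on $\mathbb B$.

*Step 2: smooth dependence on the point.* In the finite-dimensional space containing the bounded set $a(\mathbb R^d)$, take a smooth partition of unity on a grid of mesh $\gamma^2$. Its supports have diameter $O(\gamma^2)$ and bounded overlap, and its $j$th derivatives are $O(\gamma^{-2j})$.

Keep the finitely many members $\psi_i$ whose supports meet $a(\mathbb R^d)$, and choose a point $a^i$ in each intersection. Let $\nu^i$ represent $a^i+\gamma\lambda$, as in Step 1. Define $r_x\in\Pi_D$ by
$$\int r_x\,q\,d\lambda=\Big(a(x)-\sum_i\psi_i(a(x))a^i\Big)[q]\qquad\text{for all }q\in\Pi_D .$$
For small $\eta$, we have $\sup_{\mathbb B}|r_x|\le C_D\gamma^2\le\gamma$. Therefore
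$$\nu_x=\sum_i\psi_i(a(x))\,\nu^i+(\gamma+r_x)\lambda$$
is a nonnegative measure, and its mass is bounded in $x$.

The signed measure $\sigma_x=\nu_x-2\gamma\lambda$ has moments exactly $a_\alpha(x)$ for $2\le|\alpha|\le D$. Since $\int|z|^2d\nu^i$ is bounded uniformly in $i$ and $\eta$,
$$\int|z|^2\,|\partial_x^\beta\sigma_x|(dz)\le C_{D,j}\,\gamma^{-2j}\qquad(|\beta|\le j). \tag{8}$$
Now let $D=D(\eta)\to\infty$ so slowly that the preceding smallness conditions hold and $C_{D,j}\le\eta^{-1}$ for all $j\le D$.

*Step 3: the model.* Take the jump model with generator
$$\mathcal Lu(x)=b\cdot\nabla u(x)+\int\delta u(x,\rho z)\,\nu_x(dz).$$
It is well defined because, for each $\eta$, its rate is bounded and its vector field $b-\rho\int z\,d\nu_x$ belongs to $C_b^\infty$.

Fix $j$. Choose an integer $\ell\ge n$, independent of $\eta$, such that $\rho^{\ell+1}\gamma^{-2j}\eta^{-1}\le\gamma$. For small $\eta$, we have $D(\eta)\ge\max(\ell,j)$. Write $\nu_x=\sigma_x+2\gamma\lambda$, and expand $\delta u$ to degree $\ell$ in the integral against $\sigma_x$. There are three contributions.

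- The Taylor polynomial, together with $b\cdot\nabla u$, gives exactly $\mathcal A_nu$.
- The remainder has $C^j$ norm in $x$ at most $C\rho^{\ell+1}|z|^2\|u\|_{C^{\ell+1+j}}$. By (8), its integral has $C^j$ norm at most $C\gamma\|u\|_{C^{\ell+1+j}}$.
- The integral against $2\gamma\lambda$ has $C^j$ norm at most $C\gamma\|u\|_{C^{j+1}}$.

Hence $\mathcal L=\mathcal A_n+\mathcal O(\eta^p)$. The model is slow, and Lemma 3 gives order $p$. ∎

### B.2 Proof of Theorem 3

**Part 1: the bound on $p^\star$.** Let $\kappa_x[q]=-4c<0$, and set $n=2m$ and $p=2m-1$. Since $\Sigma$ is positive semidefinite, we must have $m\ge2$. The function
$$y\mapsto\chi(y-x)\,\eta^{2m}q\big((y-x)/\eta\big)$$
is nonnegative, vanishes at $x$, and is bounded in every $C^K$ uniformly in $\eta$. By (4), applying $\mathcal A_n$ at $x$ gives $\eta^p(\kappa_x[q]+O(\eta))$. Thus $\mathrm M(p')$ fails for $p<p'\le n$, and $p^\star\le p$.

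**Part 1: the bound for Markov models.** Suppose that $\mathrm{Err}_K(\eta)=o(\eta^p)$ along a sequence $\eta\to0$. We work along this sequence and set $R=\mathcal L-\mathcal A_n$. Lemma 4, with $h=\eta\lceil\eta^{-3/4}\rceil$ and $M=4p$, gives
$$\|Ru\|_\infty\le C\eta^{p-1/4}\|u\|_{C^{K'}}\qquad\text{for all }u. \tag{9}$$

Start the model at $x$, and call a pair $(s,y)$ *good* if $|\Phi_{-s}(y)-x|\le\eta^{1/3}$. Let $\psi(z)=|z-x|^2/(1+|z-x|^2)$. By (9),
$$\partial_sP_s\Phi_{-s}^*\psi=P_s(\mathcal L-L_0)\Phi_{-s}^*\psi=O(\eta).$$
Hence $\mathbb E\psi(\Phi_{-s}(X_s))\le C\eta$. By Markov's inequality, $(s,X_s)$ is good with probability at least $1-C\eta^{1/3}$.

By continuity, we can fix $\tau\in(0,T]$ such that, for all small $\eta$ and all good pairs with $s\le\tau$,
$$\kappa_y\big[q\circ D\Phi_{-s}(y)\big]\le-3c .$$
Let $q_{2m}$ be the homogeneous part of $q$ of degree $2m$. We use the fixed test function
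$$u=\Phi_{-\tau}^*g,\qquad g(z)=\chi(z-x)\,q_{2m}(z-x),$$
at step $k=\lfloor\tau/\eta\rfloor$. For a good pair with $s\le k\eta$, define
$$w(z)=\chi(\Phi_{-s}(z)-x)\ \eta^{2m}q\Big(\frac{\Phi_{-s}(z)-\Phi_{-s}(y)}\eta\Big).$$
This function has three properties.

- It is nonnegative and vanishes at $y$, so $\mathcal Lw(y)\ge0$ by (2).
- At $z=0$, the derivatives of $z\mapsto\eta^{-2m}w(y+\eta z)$ differ from those of $q\circ D\Phi_{-s}(y)$ by $O(\eta)$. Thus (4) gives $\mathcal A_nw(y)\le-2c\eta^p$ for small $\eta$.
- In $C^{K'}$, we have $w=\Phi_{-s}^*g+O(\eta^{1/3})$. Lemma 3 gives $U_{k\eta-s}u=\Phi_{-s}^*g+O(\eta)$ in the same norm.

Combining these with (9), we obtain
$$RU_{k\eta-s}u(y)\ge2c\eta^p-C\eta^{p+1/12}$$
at good pairs. At all other pairs, the left side is at least $-C\eta^{p-1/4}$. Taking expectations gives
$$P_sRU_{k\eta-s}u(x)\ge2c\eta^p-C\eta^{p+1/12}\ge c\eta^p$$
for small $\eta$. By (7),
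$$P_{k\eta}u(x)-S^ku(x)\ge c\,k\eta\,\eta^p-C\eta^{p+1}.$$
Since $k\eta\to\tau>0$, this contradicts $\mathrm{Err}_K(\eta)=o(\eta^p)$.

**Part 2.** Set $n=2m+1$. A nonzero nonnegative polynomial has even degree, so $\Pi_n^+=\Pi_{2m}^+$. Regard each $\kappa_x$ as a functional on $\Pi_n$. The closure $\mathcal C$ of these functionals is compact. By Lemma 5, it lies in the interior of the cone $\mathcal M$ of moments of finitely supported nonnegative measures on $\mathbb R^d$.

Cover $\mathcal C$ by finitely many open simplices with vertices in $\mathcal M$, and combine their barycentric coordinates by a smooth partition of unity. This gives finitely many points $z_i$ and smooth, compactly supported functions $\lambda_i\ge0$ such that
$$a_\alpha=\sum_i\lambda_i(a)z_i^\alpha\qquad(2\le|\alpha|\le n)$$
for all $a$ in a neighborhood of $\mathcal C$.

For small $\eta$, the vector $a(x)=(c_\alpha(x,\eta))_{2\le|\alpha|\le n}$ lies in this neighborhood for every $x$. Define a jump model by
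$$\mathcal Lu(x)=b\cdot\nabla u(x)+\frac1\eta\sum_i\lambda_i(a(x))\,\delta u(x,\eta z_i).$$
Taylor's formula and (4) give $\mathcal L=\mathcal A_n+\mathcal O(\eta^n)$. The model is slow, and Lemma 3 gives order $n$. ∎

### B.3 Proof of Remark 3

Let $e(\eta)$ be the error of Definition 1 restricted to $k\eta\in[T/2,T]$. Set $l=\lceil T/(2\eta)\rceil$. For small $\eta$ and $k\eta\le T/3$, the identity
$$(P_{k\eta}-S^k)S^l=P_{k\eta}(S^l-P_{l\eta})+(P_{(k+l)\eta}-S^{k+l})$$
gives $\|(P_{k\eta}-S^k)S^lu\|_\infty\le2e(\eta)\|u\|_{C^K}$.

By Lemma 2(a), $E=I-S^l\Phi_{-l\eta}^*$ is $\mathcal O(\eta)$. Given a test function $w$, take
$$u=\Phi_{-l\eta}^*(I+E+\dots+E^{2m-1})w,$$
so that $S^lu=w-E^{2m}w$. For some $K'$, the error $\mathrm{Err}_{K'}$ on the horizon $T/3$ is therefore at most $C(e(\eta)+\eta^{2m})$. Now apply Theorem 3(1) on that horizon. ∎

### B.4 Proof of Corollary 1

If $p^\star=\infty$, Theorem 3(1) gives $\kappa_x\ge0$ on every $\Pi_{2m}^+$. By Lemma 5 and a diagonal argument, there are centered compound Poisson vectors whose moments of every order converge to those of $\zeta(x;\xi)$. A law with an exponential moment is determined by its moments, so these vectors converge to $\zeta(x;\xi)$ in distribution. Weak limits of infinitely divisible laws are infinitely divisible (Sato, 1999).

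Conversely, let $V(x;\xi)$ have Gaussian covariance $\Gamma_x$ and Lévy measure $\nu_x\ge\nu_0$. For $q\in\Pi_{2m}^+$, the Lévy–Khintchine formula gives
$$\kappa_x[q]=\tfrac12\Gamma_x:\nabla^2q(0)+\int q\,d\nu_x\ge\int|q|\,d\nu_0 .$$
The last expression is a norm on $\Pi_{2m}$. Thus Theorem 3(2) applies for every $m$. ∎

### B.5 Helper Lemmas

**Lemma 4.** Fix a slow model and integers $n,M\ge1$ and $K\ge0$. There are $C,K'$ such that, for small $\eta$ and every positive multiple $h$ of $\eta$ with $Mh\le T$,
$$\|(\mathcal L-\mathcal A_n)u\|_\infty\le C\Big(\frac{\mathrm{Err}_K(\eta)}h+h^M+\eta^n\Big)\|u\|_{C^{K'}}.$$

*Proof.* All errors below are in the supremum norm and carry a factor $\|u\|_{C^{K'}}$. Let $\pi(t)=\sum_{j\le M}t^j\mathcal A_n^ju/j!$. By Lemma 2(b),
$$S\pi(t)=\sum_{i\le n,\ j\le M}\frac{\eta^it^j}{i!\,j!}\mathcal A_n^{i+j}u+O(\eta^{n+1}).$$
The same terms, summed over $i+j\le M$, give $\pi(t+\eta)$. A term that occurs only in the first sum has $i\ge1$ and $i+j>M$. A term that occurs only in the second has $i>n$. Hence
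$$S\pi(t)-\pi(t+\eta)=O\big(\eta(t+\eta)^M+\eta^{n+1}\big).$$
Since $S$ is a contraction, telescoping gives
$$S^ku=\pi(k\eta)+O\big((k\eta)^{M+1}+k\eta^{n+1}\big).$$
By (6), it follows that
$$\frac1h\sum_{i=0}^Mw_{M,i}\,S^{ih/\eta}u=\mathcal A_nu+O(h^M+\eta^n).$$
For the model, slowness, Taylor's formula in $t$, and (6) give
$$\frac1h\sum_{i=0}^Mw_{M,i}\,P_{ih}u=\mathcal Lu+O(h^M).$$
Subtracting the last two displays proves the claim. ∎

**Lemma 5.** Let $Z$ be $\mathbb B$ or $\mathbb R^d$. Let $\mathcal M$ be the cone of functionals on $\Pi_n$ given by finitely supported nonnegative measures on $Z$, and let $\mathcal Q=\{q\in\Pi_n:q\ge0\text{ on }Z\}$.

(a) A functional that is nonnegative on $\mathcal Q$ lies in the closure of $\mathcal M$. If it is positive on $\mathcal Q\setminus\{0\}$, it lies in the interior of $\mathcal M$.

(b) Suppose that the cumulant functional of a centered vector $\zeta$ is nonnegative on $\Pi_{2m}^+$. Then there are centered compound Poisson vectors whose moments up to order $2m$ converge to those of $\zeta$.

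*Proof.* The dual cone of $\mathcal M$ is $\mathcal Q$, so the first claim is the bipolar theorem. Strict positivity is an open condition, because the unit vectors in $\mathcal Q$ form a compact set. In finite dimensions, a convex set and its closure have the same interior. This proves (a).

For (b), use (a) to choose finitely supported measures whose moments of degrees $2,\dots,2m$ converge to the cumulants of $\zeta$. These moments are the cumulants of the centered compound Poisson laws with those Lévy measures. The claim follows because the moments of a law are polynomials in its cumulants. ∎

## C Proofs for Finite Datasets

### C.1 Proof of Theorem 4

Cumulants add over independent summands, so the functional for batch size $B$ is
$$\kappa_x^{(B)}[q]=B\,\kappa_x^{(1)}[q(\cdot/B)].$$
The map $q\mapsto q(\cdot/B)$ is a linear bijection that preserves $\Pi_{2m}^+$. Both hypotheses of Theorem 3 are therefore independent of $B$, and we may take $B=1$.

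The noise $\zeta=\zeta(x;\xi)$ takes at most $N$ values, all in the $r$-dimensional space $\operatorname{range}\Sigma(x)$. Polynomials of degree at most $m$ on this space have dimension $\binom{r+m}m>N$. Hence some nonzero polynomial $\varphi$, of degree $j$ with $1\le j\le m$, vanishes on the support of $\zeta$. Extend it to $\mathbb R^d$ by orthogonal projection.

Suppose that $\kappa_x\ge0$ on $\Pi_{2m}^+$. Apply Lemma 6 to the vectors from Lemma 5(b) and pass to the limit. This gives
$$0=\mathbb E\varphi(\zeta)^2\ge\frac1{j!}\|\nabla^j\varphi\|_{\Sigma(x)}^2 .$$
The right side is positive, because $\nabla^j\varphi$ is nonzero on the range of $\Sigma(x)$. This contradiction shows that Theorem 3(1) applies. For $m=2$, Theorem 1 supplies a model with the matching error.

For sharpness, let $z_1,\dots,z_N$ and $\pi_1,\dots,\pi_N$ be the nodes and positive weights of the $N$-point Gauss quadrature for the Laplace density $\frac12e^{-|z|}$. This quadrature matches the Laplace moments through degree $2N-1$. Choose any $f$ with $f'\in C_b^\infty$, and sample $f_i(x)=f(x)-z_ix$ with probability $\pi_i$.

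The Laplace law is infinitely divisible with Lévy density $e^{-|z|}/|z|$. Consequently,
$$\kappa_x[q]=\int q(z)\,\frac{e^{-|z|}}{|z|}\,dz\qquad(q\in\Pi_{2N-2}).$$
Theorem 3(2) gives a model of order $2N-1$. The upper bound with $r=1$ and $m=N$ gives $p^\star\le2N-1$. ∎

### C.2 Proof of Theorem 5

All fields below are evaluated at $x$. Write $V_j$ and $\zeta_j$ for the fields drawn at step $j$. By (5), there is $e\in\ker\Sigma$ such that the variables
$$Q_{ij}=e\cdot(D\zeta_j)\zeta_i\qquad(i<j)$$
satisfy $\mathbb EQ_{01}^2>0$. Note that $e\cdot\zeta_j=0$ almost surely.

Set $s_j=e\cdot J\zeta_j$ and $t_j=e\cdot(D\zeta_j)v$. Both are linear functions of the centered weights at step $j$. Since the sample gradients are linearly independent, there is a deterministic vector $g$ with $g\cdot\zeta_j=\frac12(s_j+t_j)$. With $\chi$ as in Appendix B, define
$$\varphi(y)=\chi(y-x)\,(e+\eta g)\cdot(y-x),\qquad u=\varphi^2.$$
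Then $u$ is nonnegative, vanishes at $x$, and is bounded in every $C^K$ uniformly in $\eta$. By Lemma 2(b),
$$\eta\mathcal A_4u(x)=\sum_{k=0}^4w_{4,k}\Big[(\mathbb E\varphi(x_k))^2+\operatorname{Var}\varphi(x_k)\Big]+O(\eta^5). \tag{10}$$

*The squared mean.* For $k\le4$,
$$\mathbb E\varphi(x_k)=\sum_{i=1}^4\binom ki(S-I)^i\varphi(x),\qquad (S-I)^i\varphi(x)=O(\eta^i).$$
Up to $O(\eta^5)$, its square is a polynomial in $k$ of degree at most four that is divisible by $k^2$. By (6), it contributes $O(\eta^5)$ to (10).

*The variance.* In $L^2$, we have
$$x_k-x=\eta\sum_{j<k}V_j+\eta^2\sum_{i<j<k}(DV_j)V_i+O(\eta^3).$$
By Assumption 1, the cutoff changes $\varphi(x_k)$ by $O(\eta^3)$ in $L^2$. Thus $\varphi(x_k)$ equals a constant plus $\eta^2Y_k+O(\eta^3)$, where
$$\begin{aligned}
Y_k&=\sum_{j<k}\big(g\cdot\zeta_j+(k-1-j)s_j+jt_j\big)+\sum_{i<j<k}Q_{ij}\\
&=\sum_{j<k}\big(ks_j+(j+\tfrac12)(t_j-s_j)\big)+\sum_{i<j<k}Q_{ij}.
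\end{aligned}$$
Each $Q_{ij}$ has conditional mean zero given either of its two samples, so all summands are orthogonal. Also,
$$\sum_{j<k}(j+\tfrac12)=\frac{k^2}2,\qquad \sum_{j<k}(j+\tfrac12)^2=\frac{k^3}3-\frac k{12}.$$
It follows that
$$\operatorname{Var}Y_k=k^3\,\mathbb E[s_0t_0]+\Big(\frac{k^3}3-\frac k{12}\Big)\mathbb E(t_0-s_0)^2+\frac{k(k-1)}2\,\mathbb EQ_{01}^2 .$$
By (6), the sum in (10) extracts the coefficient of $k$. Hence
$$\mathcal A_4u(x)=-\eta^3\Big(\frac1{12}\mathbb E(t_0-s_0)^2+\frac12\mathbb EQ_{01}^2\Big)+O(\eta^4).$$
Condition $\mathrm M(p)$ therefore fails for every $p>3$. Together with Theorems 1 and 2, this proves $p^\star=3$.

*Genericity.* Let $d>N$, and fix a nonzero point $a$ in the support of $\omega-\mathbb E\omega$. Almost every choice of gradients is linearly independent, and then $y=\sum_ia_i\nabla f_i(x)$ is nonzero. The map $H\mapsto Hy$ from symmetric matrices to $\mathbb R^d$ is onto. Thus, for almost every choice of Hessians, $\sum_ia_i\nabla^2f_i(x)y$ lies outside the span of the gradients.

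That span contains $\operatorname{range}\Sigma(x)$. By continuity, the event in (5) occurs whenever both centered weight vectors are close enough to $a$, which has positive probability. ∎

### C.3 Helper Lemmas

For a $j$-linear form $A$, let $\|A\|_\Sigma^2=\mathbb E\big(A[Z_1,\dots,Z_j]\big)^2$, where the $Z_i$ are independent and centered with covariance $\Sigma$. This quantity is a polynomial in $A$ and $\Sigma$. The next proof uses the top component of the decomposition of Hoeffding (1948).

**Lemma 6.** Let $Z$ be a centered compound Poisson vector with bounded jumps and covariance $\Sigma$. Every polynomial $\varphi$ of degree $j\ge1$ satisfies
$$\mathbb E\varphi(Z)^2\ge\frac1{j!}\|\nabla^j\varphi\|_\Sigma^2 .$$

*Proof.* For $n\ge j$, write $Z=Y_1+\dots+Y_n$, where the summands are independent, identically distributed and centered, with covariance $\Sigma/n$. In the expansion of $\varphi(Z)$, the terms involving $j$ distinct summands are
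$$\nabla^j\varphi[Y_{i_1},\dots,Y_{i_j}],\qquad i_1<\dots<i_j.$$
Each is orthogonal to every other term in the expansion, because any other term omits at least one of $Y_{i_1},\dots,Y_{i_j}$. Therefore
$$\mathbb E\varphi(Z)^2\ge\binom nj n^{-j}\,\|\nabla^j\varphi\|_\Sigma^2 .$$
Letting $n\to\infty$ proves the claim. ∎
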